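# Rate-optimal estimation of a high-dimensional semiparametric autoregression with unit roots and cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose each coordinate of a $d$-dimensional vector autoregression is observed through an unknown increasing function. Existing estimators of the transition matrix $\mathbf A$ remove these functions by means of a stationary marginal distribution, which does not exist when the system has a unit root. We show that neither stationarity nor mixing is needed. If $\mathbf A$ has rank at most $r$ and bounded powers, an estimator based on the ranks of one trajectory of length $T$ attains the Frobenius rate $\sqrt{rd/T}$ up to logarithmic factors. This holds once $T$ exceeds $rd$ by such a factor. It is uniform over stable, nearly integrated, seasonally integrated and cointegrated systems, and it requires no smoothness of the transformations. The procedure also recovers the latent innovations, with mean squared error $\sqrt{rd/T}$ up to logarithms. Both rates are minimax optimal up to these factors.

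**Keywords:** copula time series; transition matrix estimation; unit roots; nonlinear cointegration; product of spacings; minimax lower bound.

## 1 Introduction

Prices, interest rates and output are often close to integrated, and the scale on which their dynamics are linear is rarely known. Both features are present in the model

$$\boldsymbol f(\boldsymbol X_t)=\mathbf A\boldsymbol f(\boldsymbol X_{t-1})+\boldsymbol E_t, \tag{1.1}$$

where $\boldsymbol f=(f_1,\dots,f_d)$ acts coordinatewise and each $f_j$ is unknown and strictly increasing.

Han, Xu and Liu established the minimax rate $\sqrt{rd/T}$ for a rank $r$ transition matrix in the stationary version of (1.1). Their upper bound assumes strong mixing, and for geometric mixing it requires $T$ to be at least of order $d^3$. Their Section 7.3 leaves the nonstationary case open.

When $\boldsymbol f$ is known, least squares needs no mixing (Simchowitz et al., 2018). When $\boldsymbol f$ is unknown, there is a further obstacle. Sign correlations, Kendall's tau and normal scores all compare an observation with a fixed marginal law, and an integrated series has none. For example, take

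$$\mathbf A=\begin{pmatrix}1&a\\0&0\end{pmatrix}.$$

The first latent coordinate changes sign only $O_P(\sqrt T)$ times, so the sign autocovariances converge to limits that do not involve $a$. Moreover, $f_1$ has to be learned over a latent range of order $\sqrt T$. Under cointegration, several such functions must be matched closely enough for their stochastic trends to cancel.

This paper solves the nonstationary problem up to logarithmic factors. We construct a rank-based estimator that satisfies

$$\|\widehat{\mathbf A}-\mathbf A\|_F\le C\sqrt{\frac{r(d+\log T)}{T}}+(\log T)^{c}\,\frac{rd+\sum_jR_j}{T}$$

with high probability, where $R_j$ bounds the size of the $j$th latent coordinate. Persistence enters only through the $R_j$. If the powers of $\mathbf A$ are bounded, the second term exceeds the first by at most a logarithmic factor.

The estimator has two steps. The first fits $\mathbf A$ and the latent path jointly, subject to the observed ranks, using the logarithms of the spacings as a Jacobian term. This identifies the transformations from the conditional law of the series and recovers the innovations at the optimal rate. The bound it gives for $\mathbf A$ is only $(rd/T)^{1/4}$. The second step squares this bound. It uses the fact that, in the residual autocovariances, the errors in the transformations act to first order like a rescaling of the coordinates.

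### 1.1 Other related works

Chen and Fan (2006) and Chen, Wu and Yi (2009) study stationary univariate copula Markov chains. Fan, Han and Park (2023) treat a stationary, sparse, high-dimensional Gaussian copula autoregression. Chen, Xiao and Wang (2022) allow a nonstationary component that is filtered out before the copula is fitted.

Granger and Hallman (1991) considered cointegration after unknown transformations, using the algorithm of Breiman and Friedman (1985). Breitung (2001) proposed rank tests for it. In nonparametric cointegrating regression (Wang and Phillips, 2009; Bertail, Durot and Fernández, 2024), a response is regressed on an observed nonstationary covariate. Foster, Rakhlin and Sarkar (2020) learn nonlinear systems with a known link function, and Ziemann, Sandberg and Matni (2022) ask whether learning without mixing extends beyond such models. We know of no earlier rate for $\mathbf A$ in the multivariate model (1.1) with unit roots, even for fixed $d$.

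Two classical ideas are used below. The product of spacings is due to Cheng and Amin (1983) and Ranneby (1984). Bussgang (1952) observed that distorting a stationary Gaussian signal multiplies its cross-covariances by a constant. Lemma A1.2(c) is a nonstationary version of this fact that holds uniformly over data-dependent distortions.

### 1.2 Notation

We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For arrays $\boldsymbol v=(\boldsymbol v_t)$ and $\boldsymbol w=(\boldsymbol w_t)$, put $\langle\boldsymbol v,\boldsymbol w\rangle=\sum_t\boldsymbol v_t^{\mathsf T}\boldsymbol w_t$ and $|\boldsymbol v|^2=\langle\boldsymbol v,\boldsymbol v\rangle$. The standard normal density is $\varphi$, and $L=\log T$.

Constants $C$ depend only on the number $\gamma$ introduced below. We write $a\lesssim b$ if $a\le CL^cb$ for an absolute constant $c$. The symbol $\widetilde O(b)$ denotes a scalar or matrix whose Frobenius norm is $\lesssim b$. The relation $\asymp$ hides constants only.

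### 1.3 Paper organization

The model and estimator are in Section 2, the upper bounds in Section 3 and the lower bounds in Section 4. Section 5 treats cointegration and Section 6 lists limitations. The supplement proves the upper bounds.

## 2 Model description and estimation procedure

### 2.1 Model description

Fix $\gamma\ge1$ and $1\le r\le d$, and let

$$\mathcal A=\{\mathbf Q\in\mathbb R^{d\times d}:\operatorname{rank}(\mathbf Q)\le r,\ \|\mathbf Q\|_2\le\gamma\}.$$

We observe $\boldsymbol X_0,\dots,\boldsymbol X_T$ and set $\boldsymbol Z_t=\boldsymbol f(\boldsymbol X_t)$.

**(M1).** $\boldsymbol Z_t=\mathbf A\boldsymbol Z_{t-1}+\boldsymbol E_t$ with $\mathbf A\in\mathcal A$.

**(M2).** The $\boldsymbol E_t$ are independent $N(\mathbf 0,\boldsymbol\Omega)$ vectors, independent of $\boldsymbol Z_0$. The unknown matrix $\boldsymbol\Omega$ has unit diagonal and eigenvalues in $[1/\gamma,\gamma]$.

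The unit diagonal fixes the scale of each $f_j$. Han, Xu and Liu fix it through the stationary variances. When those exist, the two transition matrices are conjugate by a diagonal matrix.

Ranks do not change when the whole latent trajectory is multiplied by a positive random scalar. The bounds on $\widehat{\mathbf A}-\mathbf A$ therefore also cover jointly elliptical trajectories with an arbitrary generator.

### 2.2 Estimation procedure

Let $\mathcal Z$ be the set of arrays $\boldsymbol z=(\boldsymbol z_0,\dots,\boldsymbol z_T)$ with entries in $[-T^2,T^2]$ such that $z_{sj}<z_{tj}$ whenever $X_{sj}<X_{tj}$. Write $z_{(0)j}<\dots<z_{(T)j}$ for the ordered entries of coordinate $j$. Define the spacings and the total range by

$$s_{ij}=z_{(i)j}-z_{(i-1)j},\qquad\rho(\boldsymbol z)=\sum_{j=1}^d\sum_{i=1}^Ts_{ij}.$$

- **Step 1: Fitting the latent path.** Let

$$\mathcal L(\mathbf Q,\boldsymbol z)=\frac12\sum_{t=1}^T\|\boldsymbol z_t-\mathbf Q\boldsymbol z_{t-1}\|_2^2-\sum_{j=1}^d\sum_{i=1}^T\log s_{ij}.$$

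Let $(\widehat{\mathbf Q},\widehat{\boldsymbol z})$ minimize $\mathcal L(\mathbf Q,\boldsymbol z)+L^4\rho(\boldsymbol z)$ over $\mathcal A\times\mathcal Z$. Put $\widehat{\boldsymbol E}_t=\widehat{\boldsymbol z}_t-\widehat{\mathbf Q}\widehat{\boldsymbol z}_{t-1}$.

- **Step 2: Correcting the transition matrix.** For $l=0,1$, put

$$\widehat{\boldsymbol\Gamma}_l=\frac1T\sum_{t=l+1}^T\widehat{\boldsymbol E}_t\widehat{\boldsymbol E}_{t-l}^{\mathsf T},\qquad\widehat{\mathbf D}=\tfrac12\big(\operatorname{diag}\widehat{\boldsymbol\Gamma}_0-\mathbf I\big).$$

Using a pseudoinverse if necessary, define

$$\widetilde{\mathbf A}=\widehat{\mathbf Q}+\widehat{\boldsymbol\Gamma}_1\widehat{\boldsymbol\Gamma}_0^{-1}-\widehat{\mathbf D}\widehat{\mathbf Q}+\widehat{\mathbf Q}\widehat{\mathbf D}. \tag{2.1}$$

The estimator $\widehat{\mathbf A}$ is a point of $\mathcal A$ nearest to $\widetilde{\mathbf A}$ in Frobenius norm.

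A minimizer exists in Step 1 because $\mathcal A$ is compact, $\mathcal Z$ is bounded, and the criterion diverges as any spacing tends to zero. The procedure uses only $r$, $\gamma$ and the ranks within each coordinate.

## 3 Properties of the proposed estimator

The only further assumption concerns the size of the latent path.

- **Assumption (A1).** There are numbers $R_1,\dots,R_d\ge1$ such that, with probability at least $1-\eta$, $|Z_{tj}|\le R_j$ for all $0\le t\le T$ and all $j$.

The estimator does not use these numbers. Define

$$N=rd+\sum_{j=1}^dR_j,\qquad\mathbf S_l=\frac1T\sum_{t=l+1}^T\boldsymbol E_t\boldsymbol E_{t-l}^{\mathsf T},\qquad\mathbf D_0=\tfrac12(\operatorname{diag}\mathbf S_0-\mathbf I).$$

**Theorem 3.1.** There are an absolute constant $c$ and constants $C,T_0$ depending only on $\gamma$ with the following property. Assume (M1), (M2), (A1), $T\ge T_0$ and $NL^c\le T$. Then, with probability at least $1-\eta-T^{-10}$,

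$$\frac1T\sum_{t=1}^T\|\widehat{\boldsymbol E}_t-\boldsymbol E_t\|_2^2\le L^c\frac NT, \tag{3.1}$$

$$\big\|\widetilde{\mathbf A}-\mathbf A-(\mathbf S_1\mathbf S_0^{-1}-\mathbf D_0\mathbf A+\mathbf A\mathbf D_0)\big\|_F\le L^c\frac NT, \tag{3.2}$$

$$\|\widehat{\mathbf A}-\mathbf A\|_F\le C\sqrt{\frac{r(d+L)}T}+2L^c\frac NT. \tag{3.3}$$

The leading term in (3.2) involves only $\mathbf A$ and two sample moments of the innovations. It has the same form for stationary and integrated systems.

**Corollary 3.2.** Assume (M1), (M2), $\boldsymbol Z_0=\mathbf 0$ and $\max_{k\le T}\|\mathbf A^k\|_2\le\gamma$. There is an absolute constant $c'$ such that, if $T\ge T_0$ and $rdL^{c'}\le T$,

$$\mathbb E\|\widehat{\mathbf A}-\mathbf A\|_F^2\lesssim\frac{rd}T,\qquad\mathbb E\,\frac1T\sum_{t=1}^T\|\widehat{\boldsymbol E}_t-\boldsymbol E_t\|_2^2\lesssim\sqrt{\frac{rd}T}.$$

The condition on the powers holds whenever $\|\mathbf A\|_2\le1$. It also holds, for a suitable $\gamma$, if $\mathbf A$ has a well-conditioned eigenbasis and eigenvalues of modulus at most $1+O(1/T)$. The number and location of the unit roots need not be known.

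**Remark 3.3.** Suppose $\sum_{k\ge1}\|\mathbf A^k\|_2^2\le\tau$, and the process starts at zero or in its stationary law. The proof of Corollary 3.2 then gives $N\lesssim rd+\sqrt{rd\tau}$. If $(rd+\tau)L^{c'}\le T$ with $c'$ large enough, the remainder in (3.2) is $o(\sqrt{rd/T})$. In that case $\|\widehat{\mathbf A}-\mathbf A\|_F=O_P(\sqrt{rd/T})$, with no logarithmic factor.

**Remark 3.4.** Some restriction on growth is necessary. For $d=1$, $Z_0=0$ and $A\in\{2,3\}$, the entire path is increasing with probability bounded away from zero. No rank-based estimator is consistent at both values.

## 4 Minimax lower bound

Let $\mathcal P$ consist of the models with arbitrary $\boldsymbol f$ and

$$\boldsymbol Z_0=\mathbf 0,\qquad\boldsymbol\Omega=\mathbf I,\qquad\mathbf A^2=\mathbf A,\qquad\operatorname{rank}(\mathbf A)=r,\qquad\|\mathbf A\|_2\le2.$$

Each has exactly $r$ unit roots and satisfies the model conditions of Corollary 3.2 with $\gamma=2$.

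**Theorem 4.1.** There is an absolute constant $c>0$ such that, for $r\le d/2$ and $rd\le T$,

$$\inf_{\widehat{\mathbf A}}\sup_{\mathcal P}\mathbb E\|\widehat{\mathbf A}-\mathbf A\|_F^2\ge c\,\frac{rd}T,\qquad\inf_{\widehat{\boldsymbol E}}\sup_{\mathcal P}\mathbb E\,\frac1T|\widehat{\boldsymbol E}-\boldsymbol E|^2\ge c\sqrt{\frac{rd}T}.$$

The infima range over all estimators based on $\boldsymbol X_0,\dots,\boldsymbol X_T$. The second bound holds even when $\mathbf A$ is known.

For $d\ge2$ and $r>d/2$, one may apply the theorem with rank $\lfloor d/2\rfloor$. Thus both rates in Corollary 3.2 are optimal up to logarithms. The first bound is standard. The second measures the cost of not knowing the transformations.

*Proof.* For the first bound, take $\boldsymbol f$ to be the identity and

$$\mathbf A_\omega=\begin{pmatrix}\mathbf I_r&T^{-1/2}\omega\\\mathbf 0&\mathbf 0\end{pmatrix},\qquad\omega\in\{0,1\}^{r\times(d-r)}.$$

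The last $d-r$ coordinates are white noise. Changing one entry of $\omega$ therefore gives Kullback–Leibler divergence at most $1/2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives risk at least $r(d-r)/(16T)$.

For the second bound, put $q=\lfloor d/r\rfloor\ge2$, $R=\sqrt{T/q}$ and $n=\sqrt{qT}$. Let $\mathbf A$ have $r$ diagonal blocks $\mathbf 1_q\mathbf 1_q^{\mathsf T}/q$ and zeros elsewhere. For $j\le qr$ and $t>s$, the law of $Z_{tj}$ given the path up to time $s$ is Gaussian with variance $1+(t-s-1)/q$. The conditional expected number of later visits to any unit interval is thus at most $Cn$.

For integers $0\le k<\lceil R\rceil$, let $Y_{jk}$ count the visits of $Z_{tj}$ to $[k+1/3,k+2/3]$. The preceding bound gives $\mathbb EY_{jk}^2\le Cn^2$. The times $t\ge T/2$ give $\mathbb EY_{jk}\ge n/C$. By the Paley–Zygmund inequality, $\mathbb P(Y_{jk}\ge c_1n)\ge c_1$ for an absolute $c_1>0$.

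Fix a smooth $\psi:\mathbb R\to[0,1]$, supported on $[0,1]$ and equal to one on $[1/3,2/3]$. For a small $c_2>0$, define

$$f_{\omega,j}(x)=x+\epsilon\sum_k\omega_{jk}\psi(x-k),\qquad\epsilon=c_2n^{-1/2},\quad\omega_{jk}\in\{0,1\}.$$

These functions are strictly increasing and preserve each interval $[k,k+1]$. Let $\boldsymbol v^{jk}$ be the array with entries $\psi(X_{tj}-k)$ in coordinate $j$ and zeros elsewhere. These arrays have disjoint supports.

Let $\omega'$ be obtained from $\omega$ by changing $\omega_{jk}$ from $0$ to $1$, and write $\boldsymbol v=\boldsymbol v^{jk}$. For fixed data, the innovations change by $\epsilon\boldsymbol\Delta_t$, where $\boldsymbol\Delta_t=\boldsymbol v_t-\mathbf A\boldsymbol v_{t-1}$. Hence

$$D_{\rm KL}(\mathbb P_\omega\|\mathbb P_{\omega'})=\mathbb E_\omega\Big[\epsilon\langle\boldsymbol E,\boldsymbol\Delta\rangle+\frac{\epsilon^2}2|\boldsymbol\Delta|^2-\sum_t\log\{1+\epsilon\psi'(Z_{tj}-k)\}\Big].$$

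Gaussian integration by parts gives $\mathbb E_\omega\langle\boldsymbol E,\boldsymbol\Delta\rangle=\mathbb E_\omega\sum_t\psi'(Z_{tj}-k)$. The linear terms cancel, so the divergence is at most $C\epsilon^2n=Cc_2^2$. Choose $c_2$ so that the total variation distance is at most $c_1/2$.

Since $A_{jj}\le1/2$, we have $\langle\boldsymbol\Delta,\boldsymbol v\rangle\ge|\boldsymbol v|^2/2$. The squared errors of any $\widehat{\boldsymbol E}$ in the direction of $\boldsymbol v$, under the two hypotheses, therefore sum to at least $\epsilon^2|\boldsymbol v|^2/8$. Under $\mathbb P_\omega$ we also have $|\boldsymbol v|^2\ge Y_{jk}$. Integrating against $\min(d\mathbb P_\omega,d\mathbb P_{\omega'})$ shows that this direction contributes at least $c_1^2c_2^2/32$ to the risk averaged over $\omega$. Bessel's inequality allows us to sum over the $qr\lceil R\rceil\ge\sqrt{rdT/2}$ directions. ∎

## 5 Extensions to cointegration analysis

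For a system integrated of order one, the cointegration rank is $q=\operatorname{rank}(\mathbf I-\mathbf A)$. The row space of $\mathbf I-\mathbf A$ consists of the vectors $\boldsymbol\beta$ for which $\sum_j\beta_jf_j(X_{tj})$ has no stochastic trend. Let $\mathbf P$ be the orthogonal projector onto this space. Let $\sigma$ be the smallest nonzero singular value of $\mathbf I-\mathbf A$, with $\sigma=\infty$ if $q=0$.

**Corollary 5.1.** Let $\epsilon$ be the right side of (3.3), and suppose $\epsilon\le\theta<\sigma-\epsilon$. On the event of Theorem 3.1, exactly $q$ singular values of $\mathbf I-\widehat{\mathbf A}$ exceed $\theta$. The projector $\widehat{\mathbf P}$ onto the corresponding right singular vectors satisfies $\|\widehat{\mathbf P}-\mathbf P\|_F\le3\epsilon/\sigma$.

For a fixed system one may take $\theta=T^{-1/4}$. The cointegration rank is then estimated consistently, and the cointegration space at rate $T^{-1/2}$ up to logarithms.

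The familiar rate $T^{-1}$ is not available in general. To see this, take $\boldsymbol Z_0=\mathbf 0$, $\boldsymbol\Omega=\mathbf I$ and $\mathbf H=\operatorname{diag}(1+T^{-1/2},1,\dots,1)$. The models $(\mathbf A,\boldsymbol f)$ and $(\mathbf H\mathbf A\mathbf H^{-1},\mathbf H\boldsymbol f)$ have bounded Kullback–Leibler divergence, while their cointegration spaces differ by the map $\mathbf H^{-1}$.

## 6 Discussions

Step 1 is convex in $\boldsymbol z$ for fixed $\mathbf Q$, but it is not jointly convex. The proof tolerates an optimization error of order $N$. We do not prove that such a point can be found in time polynomial in $d$, and we report no numerical experiments.

The logarithmic factors have not been optimized, and we do not know whether they can be removed at exact unit roots. The estimator is designed for Frobenius loss. We make no claim of asymptotic efficiency, or of rate $T^{-1}$ for the unit roots themselves. Higher-order autoregressions and independent non-Gaussian innovations are not covered.

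## References

Bertail, P., Durot, C. and Fernández, C. (2024). Harris recurrent Markov chains and nonlinear monotone cointegrated models. arXiv:2407.05294.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *JASA*, 80:580–598.

Breitung, J. (2001). Rank tests for nonlinear cointegration. *J. Bus. Econ. Statist.*, 19:331–340.

Bussgang, J. J. (1952). Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT Research Laboratory of Electronics, Report 216.

Chen, X. and Fan, Y. (2006). Estimation of copula-based semiparametric time series models. *J. Econometrics*, 130:307–335.

Chen, X., Wu, W. B. and Yi, Y. (2009). Efficient estimation of copula-based semiparametric Markov models. *Ann. Statist.*, 37:4214–4253.

Chen, X., Xiao, Z. and Wang, B. (2022). Copula-based time series with filtered nonstationarity. *J. Econometrics*, 228:127–155.

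Cheng, R. C. H. and Amin, N. A. K. (1983). Estimating parameters in continuous univariate distributions with a shifted origin. *JRSS B*, 45:394–403.

Fan, Y., Han, F. and Park, H. (2023). Estimation and inference in a high-dimensional semiparametric Gaussian copula vector autoregressive model. *J. Econometrics*, 237.

Foster, D. J., Rakhlin, A. and Sarkar, T. (2020). Learning nonlinear dynamical systems from a single trajectory. arXiv:2004.14681.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.*, 3:100–118.

Granger, C. W. J. and Hallman, J. (1991). Long memory series with attractors. *Oxford Bull. Econ. Statist.*, 53:11–26.

Han, F., Xu, S. and Liu, H. Rate-optimal estimation of a high-dimensional semiparametric time series model. Manuscript.

Ranneby, B. (1984). The maximum spacing method. *Scand. J. Statist.*, 11:93–112.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.

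Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Q. and Phillips, P. C. B. (2009). Structural nonparametric cointegrating regression. *Econometrica*, 77:1901–1948.

Ziemann, I., Sandberg, H. and Matni, N. (2022). Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311.

# Supplementary material

Throughout, $T\ge T_0(\gamma)$ and $N\le T$. The two concentration inequalities that we use are stated and proved in Section A2.4.

## A1 Proofs of main results

### A1.1 Preliminaries

Extend the innovations to time $T+2$. Let $\mathcal F_t=\sigma(\boldsymbol Z_0,\boldsymbol E_1,\dots,\boldsymbol E_t)$, with conditional expectation $\mathbb E_t$. For $k=1,2$ and $k\le t\le T$, put

$$\boldsymbol m^{(k)}_t=\mathbf A^k\boldsymbol Z_{t-k},\qquad\zeta^{(k)}_{tj}=\frac{Z_{tj}-m^{(k)}_{tj}}{\operatorname{Var}(Z_{tj}-m^{(k)}_{tj})}.$$

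The variances lie in $[1,C]$, and $\zeta^{(1)}_{tj}=E_{tj}$.

**The basic event.** Let $\mathcal B$ be the event on which:

- the bounds in (A1) hold;
- all $|E_{tj}|$ and $|Z_{tj}-m^{(k)}_{tj}|$ are at most $C\sqrt L$;
- $|Z_{sj}-Z_{tj}|>T^{-15}$ for all $j$ and $s\ne t$;
- $\|\mathbf S_0-\boldsymbol\Omega\|_2+\|\mathbf S_1\|_2+\|\mathbf S_2\|_2\le C\sqrt{(d+L)/T}$.

Then $\mathbb P(\mathcal B)\ge1-\eta-T^{-11}$. The third property holds because $Z_{tj}$ has conditional density at most one. For the fourth, split each sum into at most three sums of independent terms. Apply the Gaussian sample covariance bound (Vershynin, 2018, Theorem 4.6.1) to the stacked vectors.

**Cells.** The *cells* of coordinate $j$ are the intervals $(i/L,(i+1)/L]$ that meet $[-R_j-L,R_j+L]$. There are $\lesssim N$ cells over all coordinates. Let $\pi x$ be the right endpoint of the cell containing $x$. The map $\pi$ acts coordinatewise on vectors.

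Dividing a cell into $2^h$ equal half-open intervals gives its subcells of level $h$. The subcells of level $\lceil15\log_2T\rceil$ form the *mesh*. On $\mathcal B$, each mesh interval contains at most one sample value. A *step map* is a coordinatewise map that is constant on mesh intervals and on the two half-lines outside the cells.

**The occupation density.** Define

$$\nu_j(x)=\sum_{t=1}^T\varphi(x-m^{(1)}_{tj}),\qquad\nu_J=L^3+\sup_{x\in J}\nu_j(x).$$

A cell $J$ is *dense* if $\inf_J\nu_j\ge L^3$, and *sparse* otherwise. For an interval $I$ of coordinate $j$, let $n(I)=\#\{0\le t\le T:Z_{tj}\in I\}$. Let $\chi^{(k)}_t(J)$ indicate that the closed segment between $Z_{tj}$ and $\pi m^{(k)}_{tj}$ meets $J$. Finally, put

$$M^{(k)}_j(x)=\sum_{t=k}^T\big(\mathbb 1\{Z_{tj}\ge x\}-\mathbb 1\{\pi m^{(k)}_{tj}\ge x\}\big)\zeta^{(k)}_{tj}-\nu_j(x).$$

**Lemma A1.1.** On $\mathcal B$, outside an event of probability $T^{-11}$, the following hold for every cell $J$, interval $I\subset J$, points $x,x'\in J$ and $k=1,2$:

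(a) $|n(I)-\int_I\nu_j|\le C(\sqrt{L|I|\nu_J}+L)$;

(b) $\sum_t\chi^{(k)}_t(J)\le C\nu_J$;

(c) $|M^{(k)}_j(x)|\lesssim\sqrt{\nu_J}$ and $|M^{(k)}_j(x)-M^{(k)}_j(x')|\lesssim1+\sqrt{|x-x'|\nu_J}$.

We record some consequences. Splitting according to whether $|x-m^{(1)}_{tj}|\le2\sqrt L$ gives

$$|\nu_j'(x)|\le\sum_t|\varphi'(x-m^{(1)}_{tj})|\le C\sqrt L\,\{1+\nu_j(x)\}. \tag{A1.1}$$

Hence $1+\nu_j$ varies by a factor of at most two over two adjacent cells. Together with part (a), this shows:

- A sparse cell has $\nu_J\le4L^3$. All sparse cells together contain $\lesssim N$ sample values.
- On a dense cell, $\nu_j\asymp\nu_J$ and $n(J)\asymp\nu_J/L$.
- The cell immediately to the left of a dense cell contains a sample value.

We identify an index $i$ with the order statistic $Z_{(i)j}$ and suppress its coordinate. Thus $\nu_i=\nu_j(Z_{(i)j})$ and $s_i=s_{ij}$, and $i\in I$ means $Z_{(i)j}\in I$. The symbol $\sum'$ denotes summation over the points in dense cells of all coordinates.

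On a dense cell, define the signed measure $\mu(I)=\sum_{i\in I}\nu_i^{-1}-|I|$. By (A1.1), the supremum and total variation of $1/\nu_j$ on that cell are at most $C/\nu_J$. Integration by parts and Lemma A1.1(a) give

$$|\mu(I)|\le C\big(\sqrt{L|I|/\nu_J}+L/\nu_J\big). \tag{A1.2}$$

**Regular perturbations.** Let $\boldsymbol g=(g_1,\dots,g_d)$ be right-continuous and bounded by $T^3$ on the cells. Call it *regular*, with weights $b_i>0$, if on each dense cell

$$dg_j=\sum_{i\in J}\frac{b_i}{\nu_i}\delta_{Z_{(i)j}}-dx,\qquad\sum_{i\in J}b_i\le L^2n(J),$$

and $|dg_j|\le dx$ elsewhere. For such a map, define

$$G={\sum}'(b_i-1-\log b_i),\qquad\mathbf D=\operatorname{diag}\Big(\frac1T\int\nu_j\,dg_j\Big)_{j\le d},$$

$$\boldsymbol u_t=\boldsymbol g(\boldsymbol Z_t)-\boldsymbol g(\pi\boldsymbol Z_t),\qquad\boldsymbol y^{(k)}_t=\boldsymbol g(\boldsymbol Z_t)-\boldsymbol g(\pi\boldsymbol m^{(k)}_t).$$

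**Lemma A1.2.** On the event of Lemma A1.1, outside a further event of probability $T^{-11}$, the following hold simultaneously for all regular $\boldsymbol g$ and all $\mathbf Q\in\mathcal A$. Put $B=\sqrt{N(N+G)}$.

(a) $|\boldsymbol u|^2+|\boldsymbol y^{(1)}|^2+|\boldsymbol y^{(2)}|^2\le CL^{5/2}G+\widetilde O(N)$.

(b) $\sum_{t=1}^T\boldsymbol E_t^{\mathsf T}(\boldsymbol y^{(1)}_t-\mathbf Q\boldsymbol u_{t-1})=\sum'(b_i-1)+\widetilde O(B)$.

(c) For $k=1,2$ and $1-k\le l\le2$,

$$\sum_{t=k}^T\boldsymbol y^{(k)}_t\boldsymbol E_{t+l}^{\mathsf T}=T\mathbf D\boldsymbol\Psi_l+\widetilde O(B),$$

where $\boldsymbol\Psi_{-1}=\mathbf A\boldsymbol\Omega$, $\boldsymbol\Psi_0=\boldsymbol\Omega$ and $\boldsymbol\Psi_1=\boldsymbol\Psi_2=\mathbf 0$.

We also use one direct consequence of Lemma A2.2. Uniformly over $n$, over $\mathbf Q\in\mathcal A$, and over arrays $\boldsymbol e$ with at most $n$ nonzero entries, all in $[-1,1]$,

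$$\Big|\sum_t\boldsymbol E_t^{\mathsf T}(\boldsymbol e_t-\mathbf Q\boldsymbol e_{t-1})\Big|\le C\sqrt L\,(n+N). \tag{A1.3}$$

Indeed, the arrays $\boldsymbol e_t-\mathbf Q\boldsymbol e_{t-1}$ form a deterministic family of size $C(n+rd)$, and their norms are at most $C\sqrt n$.

### A1.2 Proof of Theorem 3.1

We work on $\mathcal B$, outside the exceptional events of the lemmas. This event has probability at least $1-\eta-T^{-10}$.

For $(\mathbf Q,\boldsymbol z)\in\mathcal A\times\mathcal Z$, put

$$\boldsymbol w_t=\boldsymbol z_t-\mathbf Q\boldsymbol z_{t-1}-\boldsymbol E_t,\qquad a_i=s_i\nu_i.$$

The quantity $\mathcal L_0=\frac12\sum_{t=1}^T\|\boldsymbol E_t\|_2^2+\sum'\log\nu_i$ does not depend on $(\mathbf Q,\boldsymbol z)$, and

$$\mathcal L(\mathbf Q,\boldsymbol z)-\mathcal L_0=\tfrac12|\boldsymbol w|^2+\langle\boldsymbol E,\boldsymbol w\rangle-{\sum}'\log a_i-\sum_{\text{sparse}}\log s_i. \tag{A1.4}$$

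**Step I: A feasible point with a small criterion.** Construct $\boldsymbol z^*$ cell by cell. In a dense cell $J=(x_J,x_J+1/L]$, move point $i$ to

$$x_J+c_J\sum_{i'\in J,\ i'\le i}\nu_{i'}^{-1},\qquad c_J=\Big(L\sum_{i\in J}\nu_i^{-1}\Big)^{-1}.$$

In a nonempty sparse cell, move the points, in order, to $x_J+h/\{Ln(J)\}$ for $h=1,\dots,n(J)$. Then $\boldsymbol z^*\in\mathcal Z$ and $\rho(\boldsymbol z^*)\le4N$. The spacings in sparse cells are at least $T^{-2}$.

The left neighbor of a dense cell is nonempty, so $a_i=c_J$ for every point of that dense cell. By (A1.2), $|c_J-1|\le CL\nu_J^{-1/2}\le1/2$.

Let $\boldsymbol g$ be the regular map with weights $b_i=c_J$ that vanishes outside the dense cells. It vanishes at every cell endpoint, so $\boldsymbol y^{(1)}_t=\boldsymbol u_t=\boldsymbol g(\boldsymbol Z_t)$. Moreover,

$$G\le C\sum_{J\text{ dense}}n(J)(c_J-1)^2\lesssim N.$$

We have $\boldsymbol z^*=\boldsymbol Z+\boldsymbol u+\boldsymbol e$, where $\boldsymbol e$ has $\lesssim N$ nonzero entries, all in $[-1,1]$. For $\mathbf Q=\mathbf A$, this gives

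$$\boldsymbol w_t=\boldsymbol y^{(1)}_t-\mathbf A\boldsymbol u_{t-1}+\boldsymbol e_t-\mathbf A\boldsymbol e_{t-1}.$$

Lemma A1.2(a,b), (A1.3) and (A1.4) now yield

$$\mathcal L(\mathbf A,\boldsymbol z^*)-\mathcal L_0\lesssim N. \tag{A1.5}$$

**Step II: A lower bound at every feasible point.** Fix $(\mathbf Q,\boldsymbol z)$. We separate unusually large increments of $\boldsymbol z$ from the rest. On dense cells, put

$$\theta_J=\min\Big\{1,\frac{L^2n(J)}{\sum_{i\in J}a_i}\Big\}.$$

On sparse cells, put $\theta_J=0$. Write $\theta_i=\theta_J$ for $i\in J$. In each coordinate, define

$$g_j(x)=\sum_{i\ge1}\theta_is_i\mathbb 1\{Z_{(i)j}\le x\}-x,\qquad\kappa_j(x)=z_{(0)j}+\sum_{i\ge1}(1-\theta_i)s_i\mathbb 1\{Z_{(i)j}\le x\}.$$

Then $\boldsymbol g$ is regular with weights $b_i=\theta_ia_i$, and each $\kappa_j$ is nondecreasing. Since $\boldsymbol z_t=\boldsymbol Z_t+(\boldsymbol g+\boldsymbol\kappa)(\boldsymbol Z_t)$,

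$$\boldsymbol w_t=(\boldsymbol g+\boldsymbol\kappa)(\boldsymbol Z_t)-\mathbf Q(\boldsymbol g+\boldsymbol\kappa)(\boldsymbol Z_{t-1})+(\mathbf A-\mathbf Q)\boldsymbol Z_{t-1}. \tag{A1.6}$$

Call a dense cell *steep* if $\theta_J<1$, and let $n_*$ count the points in steep cells. The weights in a steep cell average $L^2$, so Jensen's inequality gives $n_*\le2G/L^2$. Since $a_i\le2T^3$,

$$-{\sum}'\log a_i\ge-{\sum}'\log b_i-4Ln_*. \tag{A1.7}$$

Next we simplify $\boldsymbol\kappa$. On each steep cell, replace $\kappa_j(x)$ by $\kappa_j(x_J)+\lfloor\kappa_j(x)-\kappa_j(x_J)\rfloor$. Then move every jump located at a sample value to the left endpoint of its mesh interval. The result is a nondecreasing step map $\boldsymbol\kappa^0$ with at most $\rho(\boldsymbol z)+\widetilde O(N)$ jumps. The array $\boldsymbol e_t=(\boldsymbol\kappa-\boldsymbol\kappa^0)(\boldsymbol Z_t)$ has at most $n_*$ nonzero entries, all in $[0,1]$.

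With $\boldsymbol g^{[0]}=\boldsymbol g\circ\pi$, equation (A1.6) becomes

$$\boldsymbol w_t=(\boldsymbol y^{(1)}_t-\mathbf Q\boldsymbol u_{t-1})+(\boldsymbol e_t-\mathbf Q\boldsymbol e_{t-1})+\boldsymbol v_t,$$

where

$$\boldsymbol v_t=\boldsymbol\kappa^0(\boldsymbol Z_t)+\boldsymbol g^{[0]}(\boldsymbol m^{(1)}_t)-\mathbf Q(\boldsymbol g^{[0]}+\boldsymbol\kappa^0)(\boldsymbol Z_{t-1})+(\mathbf A-\mathbf Q)\boldsymbol Z_{t-1}.$$

For fixed $(\mathbf Q,\boldsymbol g^{[0]},\boldsymbol\kappa^0)$ and given $\mathcal F_{t-1}$, the coordinate $v_{tj}$ is a nondecreasing step function of $E_{tj}$. These processes form a family of size $K=C\rho(\boldsymbol z)+\widetilde O(N)$. By Lemma A1.2(a),

$$|\boldsymbol v|^2\le C|\boldsymbol w|^2+CL^{5/2}G+\widetilde O(N).$$

The monotone case of Lemma A2.2 therefore gives

$$-\langle\boldsymbol E,\boldsymbol v\rangle\le C\sqrt{KL}\,|\boldsymbol v|+1\le\tfrac18(|\boldsymbol w|^2+G)+CL^{7/2}\rho(\boldsymbol z)+\widetilde O(N).$$

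Insert this bound, Lemma A1.2(b), (A1.3) and (A1.7) into (A1.4). The terms $\sum'(b_i-1)$ and $-\sum'\log b_i$ add up to $G$. The terms in $n_*$ are at most $CG/L$. The term $\widetilde O(B)$ is at most $G/8+\widetilde O(N)$. Finally, $\log s_i\le3L$ for the $\lesssim N$ points in sparse cells. Hence

$$\mathcal L(\mathbf Q,\boldsymbol z)-\mathcal L_0\ge\tfrac14(|\boldsymbol w|^2+G)-CL^{7/2}\rho(\boldsymbol z)-\widetilde O(N).$$

The penalty $L^4\rho(\boldsymbol z)$ dominates the range term. Comparison with (A1.5) shows that, at the minimizer,

$$|\boldsymbol w|^2+G\lesssim N. \tag{A1.8}$$

This proves (3.1).

**Step III: The residual autocovariances.** From now on $(\mathbf Q,\boldsymbol z)=(\widehat{\mathbf Q},\widehat{\boldsymbol z})$. Put $\varepsilon=\sqrt{N/T}$ and $\delta=\|\mathbf A-\mathbf Q\|_F$. For $t\ge2$, define $\boldsymbol p_t$ by

$$\boldsymbol w_t=\boldsymbol y^{(2)}_t-\mathbf Q\boldsymbol y^{(1)}_{t-1}+(\mathbf A-\mathbf Q)\boldsymbol E_{t-1}+\boldsymbol p_t. \tag{A1.9}$$

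Lemma A1.2(a), (A1.8) and $\|\mathbf S_0\|_2\le C$ give $|\boldsymbol p|\lesssim\sqrt N+\delta\sqrt T$.

Let $\mathcal T$ consist of the times at which $\chi^{(2)}_t(J)=1$ or $\chi^{(1)}_{t-1}(J)=1$ for some sparse or steep cell $J$. By Lemma A1.1(b), $|\mathcal T|\lesssim N+n_*\lesssim N$.

The map $\boldsymbol\kappa$ jumps only in those cells. Thus, for $t\notin\mathcal T$ and $\boldsymbol\phi=(\boldsymbol g+\boldsymbol\kappa)\circ\pi$, equation (A1.6) gives

$$\boldsymbol p_t=\boldsymbol\phi(\boldsymbol m^{(2)}_t)-\mathbf Q\boldsymbol\phi(\boldsymbol m^{(1)}_{t-1})+(\mathbf A-\mathbf Q)\boldsymbol m^{(1)}_{t-1}.$$

Fix a coordinate $j$. Regard $\boldsymbol\phi$, $\mathbf Q$, the set $\mathcal T$, the values $(p_{tj})_{t\in\mathcal T}$ and a unit vector $\boldsymbol\alpha\in\mathbb R^d$ as parameters. Then $p_{tj}\boldsymbol\alpha$ belongs to a family of $\mathcal F_{t-2}$-measurable processes of size $\lesssim N$. Applying Lemma A2.2 row by row, we obtain for $l=-1,0,1$

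$$\Big\|\frac1T\sum_t\boldsymbol p_t\boldsymbol E_{t+l}^{\mathsf T}\Big\|_F\lesssim\frac{\sqrt N|\boldsymbol p|+\sqrt d}T\lesssim\varepsilon^2+\varepsilon\delta.$$

Let $\mathbf W_l=T^{-1}\sum_t\boldsymbol w_t\boldsymbol E_{t+l}^{\mathsf T}$ and

$$\boldsymbol\Theta=\mathbf A-\mathbf Q+\mathbf D\mathbf A-\mathbf Q\mathbf D.$$

Adding or removing a bounded number of summands does not affect the following estimates, since $\|\boldsymbol E_t\|_2\lesssim\sqrt d\le\sqrt N$. By (A1.9), Lemma A1.2(c) and the bounds on $\mathbf S_l$,

$$\|\mathbf W_{-1}-\boldsymbol\Theta\boldsymbol\Omega\|_F+\|\mathbf W_0-\mathbf D\boldsymbol\Omega\|_F+\|\mathbf W_1\|_F\lesssim\varepsilon^2+\varepsilon\delta. \tag{A1.10}$$

On the other hand, $\|\mathbf W_l\|_F\lesssim|\boldsymbol w|/\sqrt T\lesssim\varepsilon$. It follows that

$$\delta\le\|\boldsymbol\Theta\|_F+2\gamma\|\mathbf D\|_F\lesssim\varepsilon+\varepsilon\delta.$$

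If the exponent in $NL^c\le T$ is large enough, the last term can be absorbed. Therefore

$$\delta+\|\boldsymbol\Theta\|_F+\|\mathbf D\|_F\lesssim\varepsilon. \tag{A1.11}$$

**Step IV: The correction.** Substitute $\widehat{\boldsymbol E}=\boldsymbol E+\boldsymbol w$ into $\widehat{\boldsymbol\Gamma}_l$. Equations (A1.8), (A1.10) and (A1.11) give

$$\widehat{\boldsymbol\Gamma}_1=\mathbf S_1+\boldsymbol\Theta\boldsymbol\Omega+\widetilde O(\varepsilon^2),\qquad\widehat{\boldsymbol\Gamma}_0=\mathbf S_0+\mathbf D\boldsymbol\Omega+\boldsymbol\Omega\mathbf D+\widetilde O(\varepsilon^2).$$

The operator norms of $\mathbf S_1$, $\mathbf S_0-\boldsymbol\Omega$ and $\mathbf D_0$ are $\lesssim\varepsilon$. In particular, $\mathbf S_0$ and $\widehat{\boldsymbol\Gamma}_0$ have bounded inverses. Using $\operatorname{diag}\boldsymbol\Omega=\mathbf I$, we get

$$\widehat{\boldsymbol\Gamma}_1\widehat{\boldsymbol\Gamma}_0^{-1}=\mathbf S_1\mathbf S_0^{-1}+\boldsymbol\Theta+\widetilde O(\varepsilon^2),\qquad\widehat{\mathbf D}=\mathbf D_0+\mathbf D+\widetilde O(\varepsilon^2).$$

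Inserting these into (2.1) yields

$$\widetilde{\mathbf A}=\mathbf A+\mathbf S_1\mathbf S_0^{-1}+\mathbf D(\mathbf A-\mathbf Q)-\mathbf D_0\mathbf Q+\mathbf Q\mathbf D_0+\widetilde O(\varepsilon^2).$$

Together with (A1.11), this proves (3.2).

Finally, $\mathbf A\in\mathcal A$, so the definition of $\widehat{\mathbf A}$ implies

$$\|\widehat{\mathbf A}-\mathbf A\|_F^2\le2\operatorname{Tr}\{(\widehat{\mathbf A}-\mathbf A)^{\mathsf T}(\widetilde{\mathbf A}-\mathbf A)\}.$$

The matrix $\widehat{\mathbf A}-\mathbf A$ has rank at most $2r$. Hence

$$\|\widehat{\mathbf A}-\mathbf A\|_F\le2\sqrt{2r}\,\|\mathbf S_1\mathbf S_0^{-1}-\mathbf D_0\mathbf A+\mathbf A\mathbf D_0\|_2+2L^cN/T.$$

The definition of $\mathcal B$ now gives (3.3). ∎

## A2 Proofs of the remaining results

### A2.1 Proof of Lemma A1.1

It suffices to consider mesh endpoints. Each mesh interval contains at most one sample value, and $\nu_j$ and $|\nu_j'|$ are at most $T$. There are polynomially many endpoints, so we may apply Lemma A2.1 with a union bound. Where $\zeta^{(k)}_{tj}$ occurs, first truncate it at $C\sqrt L$. This changes nothing on $\mathcal B$ and changes conditional means by at most $T^{-2}$.

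Part (a) follows by taking $\xi_t=\mathbb 1\{Z_{tj}\in I\}$ and $k=1$. The observation at time zero adds at most one.

Let $q_t(x)=\mathbb E_{t-k}\varphi(x-m^{(1)}_{tj})$. This is the Gaussian density of $Z_{tj}$ given $\mathcal F_{t-k}$. Lemma A2.1 and (A1.1) give

$$\Big|\sum_tq_t(x)-\nu_j(x)\Big|\le C\sqrt{L\nu_J}, \tag{A2.1}$$

$$\Big|\sum_t\{q_t(x)-q_t(x')\}-\{\nu_j(x)-\nu_j(x')\}\Big|\lesssim1+\sqrt{|x-x'|\nu_J}. \tag{A2.2}$$

For (b), fix $x\in J$. If $|x-m^{(k)}_{tj}|>2/L$, the event $\chi^{(k)}_t(J)=1$ requires a displacement of at least $|x-m^{(k)}_{tj}|-1/L$. A Gaussian tail is bounded by a constant times the density. Within distance $C\sqrt L$ of the mean, a shift of $1/L$ changes the density by a bounded factor. Therefore

$$\mathbb E_{t-k}\chi^{(k)}_t(J)\le Cq_t(x)+T^{-2}.$$

This bound is trivial when $|x-m^{(k)}_{tj}|\le2/L$. Lemma A2.1 and (A2.1) prove (b).

For (c), the $t$th summand of $M^{(k)}_j(x)$ has conditional mean $q_t(x)$ given $\mathcal F_{t-k}$. Its absolute value is at most $C\sqrt L\,\chi^{(k)}_t(J)$. Part (b), Lemma A2.1 and (A2.1) give the first bound.

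For $x<x'$ in the same cell, the indicators involving $\pi m^{(k)}_{tj}$ coincide. The difference of the summands is $\mathbb 1\{x\le Z_{tj}<x'\}\zeta^{(k)}_{tj}$, which has conditional mean $q_t(x)-q_t(x')$. Part (a), Lemma A2.1 and (A2.2) give the second bound. ∎

### A2.2 Proof of Lemma A1.2

**Step I: Oscillations.** In a dense cell, put $V(I)=\sum_{i\in I}|b_i-1|/\nu_i$. In a sparse cell, put $V=0$. On dense cells, $dg_j-\mu$ has total variation measure $V$.

The inequality $(b-1)^2\le2(b+1)(b-1-\log b)$ and Cauchy–Schwarz give

$$\Big(\sum_{i\in J}|b_i-1|\Big)^2\le2(L^2+1)\,n(J)\sum_{i\in J}(b_i-1-\log b_i).$$

Consequently,

$$\sum_J\nu_JV(J)^2\le CLG. \tag{A2.3}$$

Let $\operatorname{osc}(I)$ be the supremum of $|dg_j(I')|$ over subintervals $I'\subset I$. For a subcell of level $h$ with $2^h\le2\nu_J$, equation (A1.2) gives

$$\operatorname{osc}(I)\le V(I)+\widetilde O\big(\sqrt{2^{-h}/\nu_J}\big). \tag{A2.4}$$

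This also holds in sparse cells, where $|dg_j|\le dx$ and $\nu_J\lesssim1$.

The segment defining $y^{(k)}_{tj}$ meets at most $CL^{3/2}$ cells. Cauchy–Schwarz and Lemma A1.1(b) therefore give

$$|\boldsymbol y^{(k)}|^2\le CL^{3/2}\sum_J\nu_J\operatorname{osc}(J)^2\le CL^{5/2}G+\widetilde O(N).$$

Also $|\boldsymbol u|^2\le\sum_Jn(J)\operatorname{osc}(J)^2$. This proves (a).

**Step II: Approximation by step maps.** For $0\le h\le H=\lceil\log_2(2T)\rceil$, define a step map $\boldsymbol g^{[h]}$ as follows.

- If $2^h<\nu_J$, then on each level $h$ subcell of $J$ it equals the value of $g_j$ at the right endpoint.
- If $2^h\ge\nu_J$, it agrees with $g_j$ at every sample value in $J$. This needs at most $n(J)+1\le C2^h$ jumps.

Thus $\boldsymbol g^{[0]}=\boldsymbol g\circ\pi$ and $\boldsymbol g^{[H]}(\boldsymbol Z)=\boldsymbol g(\boldsymbol Z)$, and $\boldsymbol g^{[h]}$ has $\lesssim2^hN$ jumps.

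In the first case, each level $h$ subcell contains $\lesssim2^{-h}\nu_J$ sample values. By (A2.3) and (A2.4),

$$|(\boldsymbol g-\boldsymbol g^{[h]})(\boldsymbol Z)|^2\lesssim2^{-h}\sum_J\{\nu_JV(J)^2+1\}\lesssim2^{-h}(N+G).$$

With $\boldsymbol\Delta^{[h]}=(\boldsymbol g^{[h]}-\boldsymbol g^{[h-1]})(\boldsymbol Z)$, we obtain

$$\boldsymbol u=\sum_{h=1}^H\boldsymbol\Delta^{[h]},\qquad\sum_{h=1}^H\sqrt{2^hN}\,|\boldsymbol\Delta^{[h]}|\lesssim B. \tag{A2.5}$$

**Step III: The scalar identity.** By the definition of $M^{(k)}_j$,

$$\sum_ty^{(k)}_{tj}\zeta^{(k)}_{tj}-TD_{jj}=\int M^{(k)}_j\,dg_j.$$

A sparse cell contributes $\widetilde O(1)$. So does the region outside the cells, where $M^{(k)}_j=-\nu_j$. On a dense cell, the integral against $dg_j-\mu$ is $\widetilde O(\sqrt{\nu_J}\,V(J))$.

To bound the integral against $\mu$, approximate $M^{(k)}_j$ by its values at the right endpoints of subcells, at levels $h=0,\dots,\lceil\log_2\nu_J\rceil$. By Lemma A1.1(c) and (A1.2), level zero and each successive refinement contribute

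$$\lesssim2^h\sqrt{2^{-h}\nu_J}\,\sqrt{2^{-h}/\nu_J}=1.$$

The error at the last level is $\lesssim1$ uniformly, and $\mu$ has total variation at most $C$ on $J$. Hence $\int_JM^{(k)}_j\,d\mu=\widetilde O(1)$. Summing over cells and using (A2.3),

$$\sum_j\Big|\sum_ty^{(k)}_{tj}\zeta^{(k)}_{tj}-TD_{jj}\Big|\lesssim\sum_J\{1+\sqrt{\nu_J}\,V(J)\}\lesssim B. \tag{A2.6}$$

**Step IV: Proof of (b).** Each $\nu_j$ has total mass $T$. Outside the dense cells, the total mass and the total number of sample values are both $\lesssim N$. Therefore

$$T\operatorname{Tr}\mathbf D={\sum}'(b_i-1)+\widetilde O(N).$$

Equation (A2.6) with $k=1$ now handles $\langle\boldsymbol E,\boldsymbol y^{(1)}\rangle$.

Each process $\mathbf Q\boldsymbol\Delta^{[h]}_{t-1}$ belongs to a predictable family of size $\lesssim2^hN$. Lemma A2.2 and (A2.5) give $\sum_t\boldsymbol E_t^{\mathsf T}\mathbf Q\boldsymbol u_{t-1}=\widetilde O(B)$.

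**Step V: Proof of (c).** Fix $j,k,l$, and let $\boldsymbol\psi^{\mathsf T}$ be row $j$ of $\boldsymbol\Psi_l$. Gaussian regression gives

$$\boldsymbol E_{t+l}=\boldsymbol\psi\,\zeta^{(k)}_{tj}+\boldsymbol\xi_t.$$

Here $\boldsymbol\xi_t$ is centered Gaussian with covariance at most $\gamma\mathbf I$. It is independent of $\mathcal G_t=\sigma(\mathcal F_{t-k},Z_{tj})$ and measurable with respect to $\mathcal G_{t+4}$. By (A2.6), the regression terms contribute $T\mathbf D\boldsymbol\Psi_l+\widetilde O(B)$.

For the remaining terms, write

$$y^{(k)}_{tj}=\{g^{[0]}_j(Z_{tj})-g^{[0]}_j(m^{(k)}_{tj})\}+\sum_{h=1}^H\Delta^{[h]}_{tj}.$$

For fixed step maps, every term is $\mathcal G_t$-measurable. Split the times by their residue modulo four, and apply Lemma A2.2 to each term multiplied by an arbitrary unit vector. This gives

$$\Big\|\sum_ty^{(k)}_{tj}\boldsymbol\xi_t\Big\|_2\lesssim1+\sqrt N\,\|y^{(k)}_{\cdot j}-u_{\cdot j}\|_2+\sum_h\sqrt{2^hN}\,\|\Delta^{[h]}_{\cdot j}\|_2.$$

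Take the Euclidean norm over $j$. Minkowski's inequality, part (a) and (A2.5) bound the result by $\widetilde O(B)$. ∎

### A2.3 Proofs of Corollaries 3.2 and 5.1

For Corollary 3.2, let $\sigma_j^2=\operatorname{Var}(Z_{Tj})=\max_{t\le T}\operatorname{Var}(Z_{tj})$. Since $\mathbf A^k$ has rank at most $r$ for $k\ge1$,

$$\sum_j\sigma_j^2\le d+\gamma\sum_{k=1}^{T-1}\|\mathbf A^k\|_F^2\le d+\gamma^3rT.$$

Assumption (A1) holds with $R_j=5\sigma_j\sqrt L$ and $\eta=T^{-10}$. Cauchy–Schwarz gives $N\lesssim\sqrt{rdT}$, so Theorem 3.1 applies. Its exceptional event contributes negligibly to both risks, because $\widehat{\mathbf A}\in\mathcal A$, $|\widehat{\boldsymbol E}|^2/T\le CT^5$, and the innovations are Gaussian.

For Corollary 5.1, the first claim follows from Weyl's inequality. Let $\mathbf M$ be the best rank $q$ approximation to $\mathbf I-\widehat{\mathbf A}$. Then $\|\mathbf M-(\mathbf I-\mathbf A)\|_F\le2\epsilon$ and $\mathbf M(\mathbf I-\widehat{\mathbf P})=\mathbf 0$. Hence

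$$\sigma\|\mathbf P(\mathbf I-\widehat{\mathbf P})\|_F\le\|(\mathbf I-\mathbf A)(\mathbf I-\widehat{\mathbf P})\|_F\le2\epsilon.$$

The projectors have equal rank, so $\|\widehat{\mathbf P}-\mathbf P\|_F=\sqrt2\,\|\mathbf P(\mathbf I-\widehat{\mathbf P})\|_F$. ∎

### A2.4 Auxiliary lemmas

**Lemma A2.1.** Let $\xi_t$ be $\mathcal F_t$-measurable with $|\xi_t|\le1$, and let $k\in\{1,2\}$. For any fixed $p$, with probability at least $1-T^{-p}$,

$$\Big|\sum_t(\xi_t-\mathbb E_{t-k}\xi_t)\Big|\le C_p(\sqrt{LS}+L),\qquad S=\min\Big\{\sum_t|\xi_t|,\ \sum_t\mathbb E_{t-k}|\xi_t|\Big\}.$$

*Proof.* Freedman (1975) shows that a martingale $Y$ with increments bounded by two and total conditional variance $V$ satisfies

$$\mathbb P(|Y|\ge x,\ V\le v)\le2\exp\{-x^2/(2v+4x/3)\}.$$

Apply this to each residue class modulo $k$, with a union bound over dyadic $v\in[1,2T]$. This proves the inequality with $\sum_t\mathbb E_{t-k}|\xi_t|$ in place of $S$. Applied to $|\xi_t|$, the same inequality gives $\sum_t\mathbb E_{t-k}|\xi_t|\le2\sum_t|\xi_t|+C_pL$. ∎

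Fix a large absolute constant $p$. A family of processes has *size $K$* if:

- each member is specified by at most $K$ labels from a fixed set of $T^p$ elements and at most $K$ real parameters in $[-T^p,T^p]$;
- on $\mathcal B$, each member has norm at most $T^p$ and is $T^p$-Lipschitz in the real parameters.

A step map with $K$ jumps requires $C(K+d)$ labels and parameters. A matrix in $\mathcal A$ requires $2rd$ parameters, by factorization.

**Lemma A2.2.** Let $(\mathcal G_t)$ be a filtration. Let $\boldsymbol\xi_t\sim N(\mathbf 0,\boldsymbol\Sigma)$ be independent of $\mathcal G_t$ and $\mathcal G_{t+1}$-measurable. Assume $\|\boldsymbol\Sigma\|_2\le\gamma$ and, on $\mathcal B$, $|\boldsymbol\xi|\le T^p$. Consider a family of size $K\le T^5$ of one of the following types.

(i) Each $\boldsymbol v_t$ is $\mathcal G_t$-measurable.

(ii) The matrix $\boldsymbol\Sigma$ is invertible and, given $\mathcal G_t$, each $v_{tj}$ is a nondecreasing function of $\xi_{tj}$ taking finitely many values.

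Then on $\mathcal B$, outside an event of probability $T^{-30}$, every member satisfies

$$-\langle\boldsymbol\xi,\boldsymbol v\rangle\le C\sqrt{KL}\,|\boldsymbol v|+1.$$

In case (i), the same bound holds for $|\langle\boldsymbol\xi,\boldsymbol v\rangle|$.

*Proof.* We first show that, for a fixed member and $\lambda>0$,

$$\mathbb E\big[\exp\{-\lambda\boldsymbol\xi_t^{\mathsf T}\boldsymbol v_t-\tfrac12\lambda^2\boldsymbol v_t^{\mathsf T}\boldsymbol\Sigma\boldsymbol v_t\}\mid\mathcal G_t\big]\le1. \tag{A2.7}$$

In case (i), this is the Gaussian moment generating function.

In case (ii), write $\boldsymbol v_t=\boldsymbol V(\boldsymbol\xi_t)$. The left side of (A2.7) is the integral over $\boldsymbol x$ of the $N(\mathbf 0,\boldsymbol\Sigma)$ density at $\boldsymbol x+\lambda\boldsymbol\Sigma\boldsymbol V(\boldsymbol x)$. This map is a translation on each of finitely many pieces. It is also injective, because equal images of $\boldsymbol x$ and $\boldsymbol x'$ imply

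$$(\boldsymbol x-\boldsymbol x')^{\mathsf T}\boldsymbol\Sigma^{-1}(\boldsymbol x-\boldsymbol x')=-\lambda(\boldsymbol x-\boldsymbol x')^{\mathsf T}\{\boldsymbol V(\boldsymbol x)-\boldsymbol V(\boldsymbol x')\}\le0.$$

The integral is therefore at most one, which proves (A2.7).

Take a $T^{-p'}$-net inside the parameter set, for a large absolute constant $p'$. It has at most $\exp(CKL)$ elements. Iterate (A2.7) and apply Markov's inequality. A union bound over the net and over dyadic $\lambda\in[T^{-p'},T^{p'}]$ gives

$$-\langle\boldsymbol\xi,\boldsymbol v\rangle\le\tfrac12\gamma\lambda|\boldsymbol v|^2+CKL/\lambda.$$

Optimize over $\lambda$, and pass from the net to the family using the Lipschitz property. In case (i), apply the result also to $-\boldsymbol v$. ∎

The proofs above apply Lemma A2.2 to at most $T^7$ families, counting all sizes and coordinates. Its conclusion thus holds simultaneously in every application, including those in which the parameters and the size depend on the data.
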